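# Estimating the volume of a rough set through the integral of its squared density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear term in Laurent's expansion of an estimator of $\int f^2$ vanishes exactly when $f$ is uniform on a set, and $\int f^2$ is then the inverse of the volume. We ask how well this volume can be estimated from $n$ uniform points when only the perimeter of the set, or a Besov norm of its indicator, is controlled. Let $d\ge2$ and $\rho\ge2$. For subsets of $\mathbb R^d$ whose perimeter is at most $\rho$ times that of a ball of equal volume, the minimax relative error, truncated at 1, is $\min\{1,(\rho^{d/2}/n)^{2/(d+2)}\}$ up to constants that do not depend on $d$. When $d,\rho\to\infty$ and this rate tends to zero, the leading constant lies between $\pi e/8\approx1.067$ and $e/\sqrt{2\pi}\approx1.084$. In the corresponding regime for Besov classes of fractional smoothness we find the constant exactly. If moreover $\log\log n=o(d)$, adaptation to the radius of these classes costs exactly a factor 2, and a penalized estimator achieves it.

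**Mathematics Subject Classification.** 62G05, 62G20, 60D05.

**Keywords and phrases.** Volume estimation, quadratic functionals, sets of finite perimeter, adaptive estimation, high dimension.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent and uniformly distributed on an unknown Borel set $A\subset\mathbb R^d$ with $0<|A|<\infty$. Their density is $f=\mathbb 1_A/|A|$, so that $\theta=\int f^2=1/|A|$. We want to estimate $|A|$.

Laurent [21] built a penalized Haar estimator of $\int f^2$ for bounded densities on the line. Her Theorem 1 controls its error after subtraction of the term $\frac2n\sum_i(f(X_i)-\theta)$. This term is zero almost surely if and only if $f$ is uniform on a set. Her theorem therefore also describes a way of measuring a set without reconstructing it. Is that way optimal, and what becomes of it in high dimension?

The rate $n^{-4\alpha/(1+4\alpha)}$ for quadratic functionals at smoothness $\alpha\le1/4$ goes back to Bickel and Ritov [5]; see also [6, 20]. Efromovich and Low [10] showed that adaptation costs a logarithmic factor. Giné and Nickl [13] gave an adaptive kernel estimator, and Klemelä [17] studied sharp adaptive constants in white noise. Goldenshluger and Lepski [14] and Cleanthous, Georgiadis and Lepski [9] treated norms of multivariate densities. In these works the dimension is fixed, and the least favourable densities are not uniform on sets.

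Volume estimation has mostly been studied for convex sets or regular boundaries. Korostelev and Tsybakov [19] and Gayraud [12] considered Hölder boundaries. The rate is $n^{-(d+3)/(2d+2)}$ for convex bodies (Gayraud [12], Baldin and Reiß [3]) and under a rolling ball condition (Arias-Castro, Pateiro-López and Rodríguez-Casal [1]). Baldin [2] extended the method of [3] to classes that are stable under intersection, which a perimeter bound is not. In high dimension, Eldan [11] proved that polynomially many points do not determine the volume of a convex body. We know of no minimax result under a perimeter bound alone.

We determine the minimax risk under such a bound, for $d\ge2$ and isoperimetric ratio bound $\rho\ge2$, up to absolute constants. For fixed $d$ the exponent in the upper bound is the classical one for quadratic functionals. What is new is the lower bound for uniform densities, the uniformity in $d$, and the leading constants when the dimension and the radius of the class grow. We also show that Haar projections are inconsistent on balls when $n^{4/d}=o(d)$, and we replace them by projections on balls of frequencies.

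The main step is a pair of random sets. One has small holes. The other has patches of randomly oriented stripes. Their volumes differ by the energy that the stripes carry at high frequency, and the sample cannot see this energy.

Section 2 defines the estimators, Section 3 states the results, and Section 4 gives the oracle inequality behind the adaptive bounds. The proofs are in Section 5, except for three lemmas proved in the Appendix.

## 2. Estimation via Fourier projections

We use the scale-invariant loss
$$\ell(V,A)=\min\{1,|\log(V/|A|)|\},$$
with $\ell=1$ if $V\notin(0,\infty)$. We put $R_n(\widehat V,A)=(\mathbb E\,\ell^2(\widehat V,A))^{1/2}$. For a class $\mathcal C$ of sets, $R_n(\widehat V,\mathcal C)$ is the supremum over $A\in\mathcal C$, and $R_n^*(\mathcal C)$ is the infimum of this over all estimators.

Let $\omega_d$ be the volume of the ball of radius one, and let $\Omega$ be the centred ball of volume one. Its perimeter is $p_d=d\omega_d^{1/d}$. The Fourier transform is $\hat g(\xi)=\int g(x)e^{-2\pi i\langle x,\xi\rangle}dx$. For $w>0$, let $\Pi_w$ be the orthogonal projection on the functions whose spectrum lies in the centred ball of volume $w$. Its convolution kernel $k_w$ satisfies $\|k_w\|_\infty=\|k_w\|_2^2=w$. We set
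$$N_w(g)=\|g-\Pi_wg\|_2,\qquad T(w)=2\pi(w/\omega_d)^{1/d},\qquad \tau_A(D)=\frac{N_{D/|A|}(\mathbb 1_A)^2}{|A|}.$$
Thus $T(w)$ is the angular cut-off frequency. The function $\tau_A$ is nonincreasing, bounded by 1, and unchanged when $A$ is dilated.

We consider the classes
$$\mathcal P(\rho)=\{A:\ \mathrm{Per}(A)\le\rho\,p_d|A|^{1-1/d}\},\qquad \mathcal B(\alpha,L)=\{A:\ \tau_A(D)\le LD^{-2\alpha}\ \text{for all }D>0\},$$
where Per is the De Giorgi perimeter. The second is the Fourier analogue, for indicators, of the Besov bodies of [21]. Throughout, $\gamma=2d\alpha\in(0,1]$. By Stirling's formula,
$$e_d:=\frac{p_d}{T(1)}=\frac{d/2}{\Gamma(1+d/2)^{2/d}}\quad\text{satisfies}\quad e_d\le e,\qquad e_d\to e .$$

**Lemma 1.** *If $E$ has finite volume and finite perimeter, then $N_w(\mathbb 1_E)^2\le\sqrt{2/\pi}\,\mathrm{Per}(E)/T(w)$ for all $w>0$.*

The proof uses Ledoux's heat semigroup argument [23]. Bounds of this type in Gauss space appear in [18], and the asymptotics as $w\to\infty$ are studied in [4]. Since also $N_w(\mathbb 1_E)^2\le|E|$, the lemma gives
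$$\mathcal P(\rho)\subset\mathcal B\Big(\tfrac1{2d},\,e\sqrt{2/\pi}\,\rho\Big),\qquad N_w(\mathbb 1_E)^2\le|E|^{1-\gamma}\Big(\frac{e\,\mathrm{Per}(E)}{p_d}\Big)^{\gamma}w^{-2\alpha}.\tag{1}$$

For $J\in\mathbb Z$ and $w=2^J$, define
$$\widehat\theta_J=\frac1{n(n-1)}\sum_{i\ne j}k_w(X_i-X_j),\qquad Z_J=\frac{\widehat\theta_J}\theta,\qquad D_J=\frac w\theta,\qquad\tau_J=\tau_A(D_J).$$
Since $f(X_1)=\theta$ almost surely, $\mathrm{Var}(\Pi_wf(X_1))\le\theta\|f-\Pi_wf\|_2^2=\theta^2\tau_J$. Also $\mathbb E\,k_w^2(X_1-X_2)\le\theta w$. Hoeffding's decomposition then gives
$$\mathbb E Z_J=1-\tau_J,\qquad \mathrm{Var}(Z_J)\le\frac{4\tau_J}n+\frac{4D_J}{n^2}.\tag{2}$$
Balancing $LD^{-2\alpha}$ against $\sqrt D/n$ leads to the rate
$$r=r_n(\alpha,L)=(Ln^{-4\alpha})^{1/(1+4\alpha)},\qquad\text{which satisfies}\quad (nr)^{4\alpha}=L/r.\tag{3}$$

**Estimation on a known class.** The right level $J$ depends on the unknown volume, so we select it from the data. Given $K>0$ such that $\beta=L(K/4)^{-2\alpha}\le1/4$, let
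$$\widehat J=\max\{J\in\mathbb Z:\ \widehat\theta_J\ge2^J/K\},\qquad \widehat V_K=\sqrt{1-\beta}\,/\,\widehat\theta_{\widehat J},$$
with $\widehat V_K=1$ if there is no maximum. The factor $\sqrt{1-\beta}$ centres the bias, whose sign is known.

**Adaptive estimation.** Let $\varphi(D)=\sup_{|E|=D}\int_E|k_1|$. This function is concave, being the primitive of the decreasing rearrangement of $|k_1|$, and $\varphi(D)\le\sqrt D$. For $n\ge3$, put
$$s(D)=\frac{\sqrt{D\log n}}n+\frac{(1+\varphi(D))\log n}n+\frac{D\log^2n}{n^2},\qquad \mathrm{pen}(J,t)=\kappa\,t\,s(2^J/t),$$
where $\kappa$ is the absolute constant of Proposition 2 below. By concavity of $s$, the penalty is nondecreasing in $t$. We define
$$\widetilde\theta=\inf\Big\{t>0:\ \sup_{J\in\mathbb Z}\big[\widehat\theta_J-\mathrm{pen}(J,t)\big]\le t\Big\},\qquad\widetilde V=1/\widetilde\theta .$$
This is the penalized supremum of [21, 22], with the penalty evaluated at the estimate itself. It depends only on $n$, $d$ and the data.

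## 3. Main results

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for all $n\ge2$.*

*(i) If $d\ge2$ and $\rho\ge2$, then*
$$c\min\Big\{1,\Big(\frac{\rho^{d/2}}n\Big)^{\frac2{d+2}}\Big\}\le R_n^*(\mathcal P(\rho))\le C\min\Big\{1,\Big(\frac{\rho^{d/2}}n\Big)^{\frac2{d+2}}\Big\}.$$

*(ii) If $d\ge1$, $0<\alpha\le\min\{\frac14,\frac1{2d}\}$ and $L\ge7$, then*
$$c\min\{1,r_n(\alpha,L)\}\le R_n^*(\mathcal B(\alpha,L))\le C\min\{1,r_n(\alpha,L)\}.$$

The rate in (i) is $r_n(\frac1{2d},\rho)$. To obtain leading constants, we let the dimension grow.

**(H)** *The number $\gamma\in(0,1]$ is fixed, $d\to\infty$ and $\alpha=\gamma/(2d)$. The parameters $n$ and $L$ depend on $d$ in such a way that $L\to\infty$ and $r=r_n(\alpha,L)\to0$.*

**Theorem 2.** *Assume (H). If $\gamma<1$, then*
$$R_n^*(\mathcal B(\alpha,L))=\big(\tfrac12+o(1)\big)\,r .$$
*If $\gamma=1$ and $\rho=L$, then*
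$$\Big(\frac{\pi e}8-o(1)\Big)r\le R_n^*(\mathcal P(\rho))\le\Big(\frac e{\sqrt{2\pi}}+o(1)\Big)r .$$

**Theorem 3.** *(i) Assume (H) and $\log\log n=o(d)$. If $\gamma<1$, then*
$$R_n(\widetilde V,\mathcal B(\alpha,L))\le(1+o(1))\,r .$$
*Conversely, suppose that $R_n(\widehat V,\mathcal B(\alpha,L'))=O(r_n(\alpha,L'))$ for every sequence $L'\le L$ tending to infinity. Then*
$$R_n(\widehat V,\mathcal B(\alpha,L))\ge(1-o(1))\,r .$$
*If $\gamma=1$, both statements hold with $\mathcal P(\cdot)$ in place of $\mathcal B(\alpha,\cdot)$, the constant 1 being replaced by $e\sqrt{2/\pi}$ in the upper bound and by $\pi e/4$ in the lower bound.*

*(ii) Fix $d,\alpha,L$ as in Theorem 1(ii), let $n\to\infty$, and put $\tilde r_n=(\sqrt{\log n}/n)^{4\alpha/(1+4\alpha)}$. Then $R_n(\widetilde V,\mathcal B(\alpha,L))=O(\tilde r_n)$. Conversely, if $\alpha<1/4$ and $R_n(\widehat V,\Omega)=O(n^{-\zeta})$ for some $\zeta>4\alpha/(1+4\alpha)$, then*
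$$\liminf_n\ R_n(\widehat V,\mathcal B(\alpha,L))/\tilde r_n>0 .$$

**Comments.**

1) By Theorem 1(i), the sample size needed for a small relative error $\varepsilon$ lies between $\rho^{d/2}(c/\varepsilon)^{1+d/2}$ and $\rho^{d/2}(C/\varepsilon)^{1+d/2}$, for suitable absolute constants. For $d\ge3$ and fixed $\rho$, the rate is slower than $n^{-1/2}$, although the linear term vanishes.

2) By Theorem 3(ii), the rate of [21] for $\alpha<1/4$, logarithm included, is already forced by uniform densities. Under (H) with $\gamma<1$ and $\log\log n=o(d)$, the logarithm has no effect at first order. Theorems 2 and 3(i) show that adaptation then costs exactly a factor 2.

3) For the perimeter classes, our upper and lower constants differ by less than 1.6%. We do not close this gap. Lemma 1 with $\pi/4$ in place of $\sqrt{2/\pi}$ would close it. We also leave aside the case $d=1$, $\alpha>1/4$.

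4) The choice of projection matters. Let $(\mathcal Q_J)_{J\ge0}$ be nested Borel partitions of $\mathbb R^d$, where the cells of $\mathcal Q_J$ have volume $2^{-J}$ and diameters bounded by a constant depending on $J$ and $d$. The Haar estimators of [21] become
$$\widehat\theta^{\,H}_J=\frac{2^J}{n(n-1)}\,\#\{(i,j):\ i\ne j,\ X_i\text{ and }X_j\text{ lie in the same cell of }\mathcal Q_J\}.$$

**Proposition 1.** *Let $d\to\infty$ with $n^{4/d}=o(d)$. For any such partitions, there are balls $A$ of volume one for which $\sup_J\widehat\theta_J^{\,H}\to0$ in probability.*

Here $\theta=1$, so no choice of level or of nonnegative penalty makes the Haar estimator consistent. For $n=\lfloor d^{d/5}\rfloor$ it fails on a ball, whereas $\widetilde V$ is uniformly consistent on $\mathcal P(\rho)$ whenever $\rho=o(d^{2/5})$.

## 4. An oracle inequality

The upper bounds in Theorem 3 follow from the next result, which requires no regularity of $A$.

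**Proposition 2.** *There are absolute constants $\kappa,C$ such that, for all $d\ge1$, $n\ge3$ and all $A$ with $0<|A|<\infty$,*
$$R_n(\widetilde V,A)\le\inf_{D\ge1}\Big[\tau_A(D)+C\Big(\tau_A(D)^2+\sqrt{\tau_A(D)s(D)}+s(D)\Big)\Big].$$

**Comments.**

1) The constant in front of the bias is 1. In high dimension $s(D)$ can be made negligible at almost no cost in bias, so this constant is the one that appears in Theorem 3(i).

2) As in [21], the proof uses Theorem 3.4 of Houdré and Reynaud-Bouret [15]. We need the following consequence of it. Let $H$ be a bounded symmetric kernel, degenerate under the law $P$ of $X_1$. Then for $t>0$, with probability at least $1-5.6e^{-t}$,
$$\Big|\sum_{i\ne j}H(X_i,X_j)\Big|\le C\Big(n\|H\|_{L^2(P\otimes P)}\sqrt t+n\|H\|_{\rm op}\,t+\sqrt n\sup_x\|H(x,\cdot)\|_{L^2(P)}\,t^{3/2}+\|H\|_\infty t^2\Big),\tag{4}$$
where $C$ is absolute and $\|H\|_{\rm op}$ is the operator norm on $L^2(P)$.

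## 5. Proofs

The letter $C$ stands for absolute constants, which may differ from place to place.

### 5.1. Upper bounds in Theorems 1 and 2

We first show that
$$R_n(\widehat V_K,\mathcal B(\alpha,L))\le\tfrac12|\log(1-\beta)|+C\sqrt v,\qquad v=\frac\beta n+\frac K{n^2}.\tag{5}$$
Let $J_0$ satisfy $K/4<D_{J_0}\le K/2$. For $J\ge J_0$ we have $\tau_J\le\beta\le1/4$. The condition defining $\widehat J$ reads $Z_J\ge D_J/K$. By (2) and Chebyshev's inequality, $\mathbb P(Z_{J_0}<1/2)\le Cv$. Since $D_J>2K$ for $J\ge J_0+3$,
$$\sum_{J\ge J_0+3}\mathbb P(Z_J\ge D_J/K)\le\sum_{J\ge J_0+3}\frac{4K^2}{D_J^2}\Big(\frac{4\beta}n+\frac{4D_J}{n^2}\Big)\le Cv .$$
So $\widehat J\in\{J_0,J_0+1,J_0+2\}$ outside an event of probability at most $Cv$. When $\widehat J=J$ is one of these values,
$$\log\frac{|A|}{\widehat V_K}=\log\frac{Z_J}{\mathbb EZ_J}+\Big[\log(1-\tau_J)-\tfrac12\log(1-\beta)\Big].$$
The bracket is at most $\frac12|\log(1-\beta)|$ in absolute value. Moreover, $\min\{1,|\log y|\}\le2|y-1|$ for $y>0$. Applying (2) to the three levels proves (5).

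For Theorem 1(ii), we may assume $r\le1/8$, since the loss is at most 1. Take $K=(nr)^2$. By (3), $\beta=4^{2\alpha}r\le2r$ and $nr\ge1$, so $v\le3r^2$.

Under (H), take $K=(nr/d)^2$. Then $\beta=(2d)^{4\alpha}r\sim r$. Since $nr\to\infty$, we have $v=o(r^2)$, and (5) gives $(\frac12+o(1))r$. This holds for $\gamma=1$ as well.

The bounds for $\mathcal P(\rho)$ follow from the inclusion in (1). ∎

### 5.2. Proof of Proposition 2 and of the upper bounds in Theorem 3

Fix $J$, and let $w=2^J$ and $h=\Pi_w\mathbb 1_A-\mathbb 1_A$. Let $H$ be the degenerate part of $k_w(x-y)$. Hoeffding's decomposition is
$$Z_J-1+\tau_J=\frac2n\sum_i\big(h(X_i)-\mathbb Eh(X_1)\big)+\frac1{\theta n(n-1)}\sum_{i\ne j}H(X_i,X_j).$$
We have $\mathbb Eh^2(X_1)\le\tau_J$ and, by scaling, $\|h\|_\infty\le1+\varphi(D_J)$. Since $f\le\theta$ and $\Pi_w$ is a projection,
$$\|H\|_{\rm op}\le\theta,\qquad \|H\|_{L^2(P\otimes P)}\le\sup_x\|H(x,\cdot)\|_{L^2(P)}\le2\theta\sqrt{D_J},\qquad\|H\|_\infty\le4\theta D_J .$$
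Apply Bernstein's inequality and (4) with $t=3\log n$. The term in $t^{3/2}$ is bounded by the geometric mean of its two neighbours. Hence, with probability at least $1-8n^{-3}$,
$$|Z_J-1+\tau_J|\le2\sqrt{6\tau_J\log n/n}+C_0\,s(D_J),\tag{6}$$
where $C_0$ is absolute. We take $\kappa=C_0+6$.

Let $F$ be the event that (6) holds whenever $1<D_J\le n^4$, and that $Z_J\le1+D_J/n^2$ whenever $D_J>n^4$. The first range contains at most $C\log n$ levels. In the second range, (2) bounds the probability of failure at level $J$ by $8n^2/D_J$. Thus $\mathbb P(F^c)\le C/n^2$.

On $F$ we have $Z_J\le1+\kappa s(D_J)$ for every $J\in\mathbb Z$. In the first range this follows from $2\sqrt{6\tau_J\log n/n}\le\tau_J+6\log n/n$. For $D_J\le1$ it follows from $Z_J\le D_J$. Hence $t=\theta$ is admissible in the definition of $\widetilde\theta$, and $\widetilde\theta\le\theta$. Since the penalty is nondecreasing in $t$, we also have $\widetilde\theta\ge\widehat\theta_J-\mathrm{pen}(J,\theta)$ for all $J$.

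Let $D\ge1$, and write $\tau=\tau_A(D)$ and $s=s(D)$. We may assume $s\le1$, so that $D\le n^2$. Choose $J$ with $D<D_J\le2D$. Then $\tau_J\le\tau$ and $s(D_J)\le2s$. On $F$,
$$1\ge\widetilde\theta/\theta\ge1-u,\qquad u=\tau+C\sqrt{\tau s}+Cs .$$
The loss is then at most $u+2u^2$. Since $\mathbb P(F^c)^{1/2}\le C/n\le Cs$, Proposition 2 follows.

For Theorem 3(i), take $D=(nr/(d\log n))^2$. By (3), $nr\ge e^d$ eventually, while $d\log n=e^{o(d)}$, so $D\ge1$. We get $s(D)\le4r/d$ and, on $\mathcal B(\alpha,L)$,
$$\tau_A(D)\le(d\log n)^{4\alpha}r\sim r .$$
The bound for $\mathcal P(\rho)$ follows from (1).

For Theorem 3(ii), note that $k_1(x)=O(|x|^{-(d+1)/2})$. Hence $k_1\in L^q$ for $1/q=1/2+1/(4d)$, and $\varphi(D)=O(D^{1/2-1/(4d)})$ by Hölder's inequality. With $D=(n^2/\log n)^{1/(1+4\alpha)}$, we get $D^{-2\alpha}=\tilde r_n$ and $s(D)=O(\tilde r_n)$. ∎

### 5.3. Tools for the lower bounds

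We need a partition of $\Omega$ whose cells are, on average, nearly as round as balls. It is obtained by random ball carving, as in [8, 16].

**Lemma 2.** *Let $M\ge1$ and $\delta=(M\omega_d)^{-1/d}$. There is a finite partition $(C_i)$ of $\Omega$ such that $|C_i|\le1/M$, $\mathrm{diam}(C_i)\le2\delta$ and $\sum_i\mathrm{Per}(C_i)\le3p_dM^{1/d}$.*

Put $\nu=100n$. The next lemma is a form of moment matching for Poisson mixtures, in the spirit of [24].

**Lemma 3.** *Assume $\nu\le M$. For $j=0,1$, let $(g_i^j)_i$ be independent random functions on the cells $C_i$, such that for all $x$*
$$|g_i^j(x)-1|\le1,\qquad\mathbb Eg^j_i(x)=1,\qquad\mathbb E|g_i^j(x)-1|\le\mu .$$
*Assume that each $g_i^0$ equals a constant in $[1,2]$ with probability at least $1/2$. Let $c_i^j$ be the covariance function of $g_i^j$, and let $\mathbb P_j$ be the law of the Poisson process with random intensity $\nu\sum_ig_i^j\mathbb 1_{C_i}$. Then*
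$$\log\big(1+\chi^2(\mathbb P_1|\mathbb P_0)\big)\le C\nu^2\sum_i\iint_{C_i\times C_i}(c_i^1-c_i^0)^2+C\,\frac{\mu^2\nu^3}{M^2}.$$

In our applications, the intensity is a constant at least $\nu$ on a random set $A$, and zero elsewhere. We order the points at random and apply an estimator $\widehat V$ to the first $n$ of them, with output 1 if there are fewer than $n$. Given $A$ with $|A|\ge1/2$, this last event has probability at most $1/(40n)$ by Chebyshev's inequality. On its complement, the first $n$ points form a uniform sample from $A$.

**The prior with holes.** Let $a\le1/20$. Remove each cell independently with probability $a$. Let $U_0$ be the union of the removed cells and $A=\Omega\setminus U_0$. Take $g_i=\mathbb 1_A/(1-a)$ on $C_i$, so that $\mathbb E|g_i-1|=2a$ and the covariance is $a/(1-a)$. We have
$$\mathbb E|U_0|=a,\qquad \mathrm{Var}|U_0|\le a/M,\qquad\mathbb E\,\mathrm{Per}(U_0)\le3ap_dM^{1/d}.$$
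Let $y\ge2$. With probability at least $1-3/y-4/(aM)$, we have $a/2\le|U_0|\le2a$ and $\mathrm{Per}(U_0)\le y\,ap_dM^{1/d}$. On this event $|A|\ge0.9$, and (1) gives
$$\mathrm{Per}(A)\le p_d(1+y\,aM^{1/d}),\qquad N_w(\mathbb 1_A)^2\le2e\,(1+y\,aM^{2\alpha})\,w^{-2\alpha}.\tag{7}$$
For a set with $|A|\le1$, the bound $N_w(\mathbb 1_A)^2\le|A|Lw^{-2\alpha}$ for all $w$ implies $A\in\mathcal B(\alpha,L)$. Take $y=60$. There is then an absolute constant $c_0>0$ such that, on the event above,

- $A\in\mathcal B(\alpha,L)$ if $L\ge7$ and $aM^{2\alpha}\le c_0L$;
- $A\in\mathcal P(\rho)$ if $\rho\ge2$ and $aM^{1/d}\le c_0\rho$.

The ball $\Omega$ also belongs to both classes.

### 5.4. Lower bounds in Theorems 1 and 3(ii)

For the perimeter class, read $\alpha=1/(2d)$ and $L=\rho$. Let $\mathbb P_0$ correspond to $A=\Omega$, with $g_i^0=1$, and $\mathbb P_1$ to the prior with holes. If $\nu\le M$, Lemma 3 gives
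$$\log\big(1+\chi^2(\mathbb P_1|\mathbb P_0)\big)\le Ca^2\nu^2/M.\tag{8}$$
Let $F=\{\widehat V<e^{-a/4}\}$, and let $R$ be the maximal risk of $\widehat V$ on the class. If $aM^{2\alpha}\le c_0L$, Markov's inequality gives
$$\mathbb P_0(F)\le\frac{16R_n(\widehat V,\Omega)^2}{a^2}+\frac1{40n},\qquad \mathbb P_1(F^c)\le\frac{16R^2}{a^2}+\frac1{40n}+\frac1{20}+\frac4{aM}.\tag{9}$$

*Theorem 1.* Let $\bar r=\min\{1,r\}$ and $\bar D=(L/\bar r)^{1/(2\alpha)}$. By (3), $\bar D\ge(n\bar r)^2$. Since $\alpha\le1/4$, also $\bar D\ge(L/\bar r)^2$. Hence $\bar D\ge n$ and $\bar r\bar D\ge1$. Take $a=c\bar r$ and $M=c^{-3/2}\bar D$. Then
$$aM^{2\alpha}\le c^{1/4}L,\qquad aM\ge c^{-1/2},\qquad\frac\nu M\le100c^{3/2},\qquad\frac{a^2\nu^2}M\le10^4c^{7/2}.$$
For a small absolute $c$, (8) gives $\mathbb P_0(F)+\mathbb P_1(F^c)\ge0.9$. By (9), $R\ge a/7$.

*Theorem 3(ii).* Take $M=(n^2/\log n)^{1/(1+4\alpha)}$ and $a=c\tilde r_n=cM^{-2\alpha}$, with $c\le c_0$. Since $\alpha<1/4$, we have $\nu\le M$ eventually and $aM\to\infty$. By (9) and the assumption at $\Omega$, $\mathbb P_0(F)=O(n^{-\epsilon})$ for some $\epsilon>0$ that does not depend on $c$. As in [7], we use the Cauchy–Schwarz inequality. With (8), it gives
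$$\mathbb P_1(F)^2\le n^{Cc^2}\,\mathbb P_0(F)\to0$$
if $c$ is small enough. By (9), $R\ge a/5$ for large $n$. ∎

### 5.5. Lower bounds in Theorems 2 and 3(i)

Assume (H) and fix $\eta\in(0,1)$. We use the notation

- $\mathcal C(L)=\mathcal B(\alpha,L)$ and $b=4(1-\eta)r$ if $\gamma<1$;
- $\mathcal C(L)=\mathcal P(L)$ and $b=\pi e(1-\eta)r$ if $\gamma=1$.

We shall find $L'\to\infty$ with $L'=o(L)$ such that every estimator satisfies
$$R_n(\widehat V,\mathcal C(L'))+R_n(\widehat V,\mathcal C(L))\ge(1-o(1))\,b/4.\tag{10}$$
Since $\mathcal C(L')\subset\mathcal C(L)$ and $\eta$ is arbitrary, (10) gives the lower bounds of Theorem 2. Since $r_n(\alpha,L')=o(r)$, it also gives those of Theorem 3(i).

**Parameters.** Let
$$\Lambda=\min\{d,(L/r)^{1/8}\},\qquad D=d^4(nr)^2,\qquad T=T(D),\qquad M=D/\Lambda^d .$$
Then $\Lambda\to\infty$. By (3), $nr^2\ge(L/r)^{d/2-1}$, so $\Lambda^{2d}=o(nr^2)$. It follows that
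$$\frac\nu M\to0,\qquad \frac{b^2\nu^3}{M^2}\to0,\qquad bM\to\infty .\tag{11}$$
We also have
$$D^{2\alpha}\sim L/r,\qquad p_dM^{1/d}=e_dT/\Lambda,\qquad T\delta=d\Lambda/e_d .\tag{12}$$

**The two priors.** The set $A_0$ is drawn from the prior with holes, where
$$\frac a{1-a}=\frac{b(1-b)}{(2-b)^2}.$$
Thus $a\le b/4$ and $a\sim b/4$. By (11), $|A_0|=1-(1+o_P(1))b/4$. By (12), $aM^{2\alpha}=O(L\Lambda^{-\gamma})$. Put $L'=L^{1/2}+L\Lambda^{-\gamma/2}$, and apply (7) with $y=\Lambda^{\gamma/4}$. This shows that $A_0\in\mathcal C(L')$ with probability tending to one.

To define $A_1$, take independent variables $\varepsilon_i,u_i,t_i$. Here $\varepsilon_i$ is Bernoulli with mean $b$, $u_i$ is uniform on the unit sphere, and $t_i$ is uniform on $[0,2\pi]$. Set
$$\sigma_i(x)=\mathrm{sign}\cos(T\langle u_i,x\rangle+t_i),\qquad U=\bigcup_{\varepsilon_i=1}C_i,\qquad W=\bigcup_{\varepsilon_i=1}\big(C_i\cap\{\sigma_i=1\}\big),$$
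and $A_1=\Omega\setminus W$. Take $g_i^1=\mathbb 1_{A_1}/(1-b/2)$ on $C_i$. The variances of $|U|$ and $|W|$ are at most $b/M$, so
$$|U|=(1+o_P(1))\,b,\qquad|A_1|=1-(1+o_P(1))\,b/2 .$$

**Control of the $\chi^2$ distance.** Both priors satisfy the assumptions of Lemma 3 with $\mu=b$. Let $\Psi(z)=\mathbb E\,\sigma_i(x)\sigma_i(x+z)$. Then
$$c_i^1(x,x+z)=\frac{b(1-b)+b\Psi(z)}{(2-b)^2},$$
and $a$ was chosen so that $c_i^1-c_i^0=b\Psi/(2-b)^2$. The Fourier series of the square wave gives
$$\Psi(z)=\sum_{k\ \rm odd}\frac8{\pi^2k^2}\,j(kT|z|),\qquad j(t)=\Gamma(d/2)\,(2/t)^{d/2-1}J_{d/2-1}(t),$$
where $J_{d/2-1}$ is the Bessel function. The weights sum to one and $|J_{d/2-1}|\le1$. Hence $|\Psi(z)|\le\Gamma(d/2)(2/(T|z|))^{d/2-1}$. Using $d\omega_d\Gamma(d/2)=2\pi^{d/2}$ and $D=\omega_d(T/2\pi)^d$, we get
$$\int_{|z|\le2\delta}\Psi^2\le d\omega_d\,\Gamma(d/2)^2\Big(\frac2T\Big)^{d-2}2\delta^2=\frac{2(T\delta)^2}{dD}\le\frac{Cd^3}D .$$
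The first term in Lemma 3 is therefore at most $C\nu^2b^2d^3/D=O(1/d)$. The second tends to zero by (11). So $\chi^2(\mathbb P_1|\mathbb P_0)\to0$.

**Control of the perimeter.** Let $Y=\sum_i\varepsilon_i\mathrm{Per}(C_i)$. By Lemma 2 and (12), $Y=o_P(bT)$.

The function $\sigma_i$ jumps on parallel hyperplanes at distance $\pi/T$ from one another. The area of the section $C_i\cap\{\langle u_i,x\rangle=t\}$, as a function of $t$, has integral $|C_i|$ and total variation at most $\mathrm{Per}(C_i)$. So, almost surely, these hyperplanes meet $C_i$ in a total area at most $|C_i|T/\pi+\mathrm{Per}(C_i)$. Hence
$$\mathrm{Per}(W)\le|U|\,T/\pi+2Y=(1+o_P(1))\,bT/\pi.\tag{13}$$
If $\gamma=1$, then $T/p_d=D^{1/d}/e_d\sim L/(er)$. Therefore
$$\mathrm{Per}(A_1)/p_d\le1+\mathrm{Per}(W)/p_d\le(1-\eta+o_P(1))L,$$
and $A_1\in\mathcal P(L)$ with probability tending to one.

**Control of the spectrum when $\gamma<1$.** Write $N^x=N_{x^dD}$, which corresponds to the cut-off frequency $xT$. We claim that
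$$\sup_{x>0}\ x^\gamma N^x(\mathbb 1_W)^2\le(1+o_P(1))\,b/4.\tag{14}$$
For $x\ge x_0=2^{1/(1-\gamma)}$, this follows from Lemma 1 and (13).

For $x\le x_0$, write $\mathbb 1_W=(\mathbb 1_U+G)/2$, where $G=\sum_i\varepsilon_i\mathbb 1_{C_i}\sigma_i$. By Lemma 1,
$$\sup_{x>0}x^\gamma N^x(\mathbb 1_U)^2\le|U|^{1-\gamma}(Y/T)^\gamma=o_P(b).$$
It remains to show that $\sup_{x\le x_0}x^\gamma N^x(G)^2\le(1+o_P(1))b$. For $x\le1$, this holds because $\|G\|_2^2=|U|$.

Fix a noninteger $x>1$. Split $\sigma_i=\sigma_i'+\sigma_i''$, where $\sigma'_i$ collects the harmonics of order $k<x$. Fix $\epsilon>0$ with $\lfloor x\rfloor+\epsilon<x$, and let $\Pi=\Pi_{\epsilon^dD}$. Then
$$G=\sum_i\varepsilon_i(\Pi\mathbb 1_{C_i})\sigma_i'+\sum_i\varepsilon_i(\mathbb 1_{C_i}-\Pi\mathbb 1_{C_i})\sigma_i'+\sum_i\varepsilon_i\mathbb 1_{C_i}\sigma_i''.$$
The first sum has no angular frequency above $xT$. The terms of the second are independent and centred. By Lemma 1 and (12), its expected squared norm is at most
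$$b\sum_i\frac{\mathrm{Per}(C_i)}{\epsilon T}\le\frac{3eb}{\epsilon\Lambda}=o(b).$$
The squared norm of the third is a sum of independent nonnegative terms, each bounded by a constant depending on $x$ times $1/M$. Its mean is $bq(x)$, where
$$q(x)=\frac8{\pi^2}\sum_{k\ {\rm odd},\ k>x}\frac1{k^2}.$$
Since $bM\to\infty$, we obtain $N^x(G)^2\le(q(x)+o_P(1))b$.

Now $q(x)\le1/x$. Indeed, $q(x)=1-8/\pi^2<1/3$ for $1<x<3$, and $q(x)\le\frac8{\pi^2}(\frac1{x^2}+\frac1{2x})$ for $x\ge3$. Since $N^x(G)$ is nonincreasing in $x$, arbitrarily fine finite grids of $[1,x_0]$ complete the proof of (14).

By (12) and (14), $N_w(\mathbb 1_W)^2\le(1-\eta+o_P(1))Lw^{-2\alpha}$ uniformly in $w$. By (1), $N_w(\mathbb 1_\Omega)^2\le ew^{-2\alpha}$. Since $L\to\infty$ and $|A_1|\to1$, the triangle inequality shows that $A_1\in\mathcal B(\alpha,L)$ with probability tending to one.

**Conclusion.** Couple the two experiments so that the ordered point processes coincide with probability tending to one. With probability tending to one, all of the following then hold:

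- there are at least $n$ points, and the two outputs $\widehat V$ are equal;
- $A_0\in\mathcal C(L')$ and $A_1\in\mathcal C(L)$;
- $\log(|A_0|/|A_1|)\ge(1-o(1))b/4$.

On this event, $\ell(\widehat V,A_0)+\ell(\widehat V,A_1)\ge(1-o(1))b/4$. Taking expectations gives (10). ∎

### 5.6. Proof of Proposition 1

Choose $J_1$ such that $v=2^{-J_1}$ lies in $(\frac1{2dn^2},\frac1{dn^2}]$. Let $A$ be a translate of $\Omega$. The probability that two observations share a cell of $\mathcal Q_{J_1}$ is at most $n^2v\le1/d$. Outside this event, $\widehat\theta_J^{\,H}=0$ for all $J\ge J_1$.

Given the cells of level $J$ containing the observations, two points in the same cell fall in the same half of it with probability at least $1/2$. Hence $(\widehat\theta^{\,H}_J)_J$ is a nonnegative submartingale. By Doob's inequality, it suffices to find a translate for which $\mathbb E\widehat\theta_{J_1}^{\,H}\to0$.

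Let $R_0$ be the radius of $\Omega$. The set $\Omega\cap(\Omega+u)$ lies in a ball of squared radius $(R_0^2-|u|^2/4)_+$, so its volume is at most $\exp(-d|u|^2/(8R_0^2))$. The mean of this function of $u$ over a set of volume $v$ is largest for the centred ball. Splitting that ball at half its radius bounds the mean by
$$\epsilon_d=2^{-d}+\exp(-dv^{2/d}/32),$$
which tends to zero because $n^{4/d}=o(d)$. For each cell $Q$ of $\mathcal Q_{J_1}$, we therefore have
$$\int|Q\cap(\Omega+z)|^2\,dz=\iint_{Q\times Q}|\Omega\cap(\Omega+x-y)|\,dx\,dy\le v^2\epsilon_d .$$
For $A=\Omega+z$, we have $\mathbb E\widehat\theta^{\,H}_{J_1}=v^{-1}\sum_Q|Q\cap A|^2$. Averaging over $z$ in a large cube shows that this is at most $2\epsilon_d$ for some $z$. ∎

## 6. Appendix

### 6.1. Proof of Lemma 1

Let $P_t=e^{t\Delta}$ and $\lambda=4\pi^2|\xi|^2$, and put
$$\Phi(t)=\int(1-e^{-t\lambda})\,|\hat{\mathbb 1}_E|^2\,d\xi .$$
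A directional derivative of $P_t\mathbb 1_E$ is bounded by the integral of the positive part of the same derivative of the heat kernel, which equals $(4\pi t)^{-1/2}$. By the divergence theorem,
$$\Phi'(t)=-\int_E\Delta P_t\mathbb 1_E\le\frac{\mathrm{Per}(E)}{\sqrt{4\pi t}},\qquad\text{and so}\qquad\Phi(t)\le\mathrm{Per}(E)\sqrt{t/\pi}.$$
For $y\ge0$, we have $\mathbb 1_{y\ge1}\le1-e^{-y/2}+ye^{-y/2}$. Take $T=T(w)$, $y=\lambda/T^2$ and $t=1/(2T^2)$. Then
$$N_w(\mathbb 1_E)^2\le\Phi(t)+\frac{\Phi'(t)}{T^2}\le\frac{2\,\mathrm{Per}(E)}{\sqrt{2\pi}\,T}.\qquad∎$$

### 6.2. Proof of Lemma 2

Let $B_1,B_2,\dots$ be open balls of radius $\delta$, hence of volume $1/M$. Their centres are independent and uniform in the $2\delta$-neighbourhood $\Omega'$ of $\Omega$. Almost surely, finitely many of them cover $\overline\Omega$. Put
$$C_i=(\Omega\cap B_i)\setminus\bigcup_{j<i}B_j .$$
Inside $\Omega$, the boundaries of the cells lie in the union of the sets $(\Omega\cap\partial B_i)\setminus\bigcup_{j<i}B_j$. The expected total area of these sets is
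$$\sum_{i\ge1}\frac{\mathrm{Per}(B_1)}{|\Omega'|}\Big(1-\frac{|B_1|}{|\Omega'|}\Big)^{i-1}=\frac{\mathrm{Per}(B_1)}{|B_1|}=\frac d\delta=p_dM^{1/d}.$$
A point belongs to the reduced boundary of at most two cells, and of at most one if it lies on $\partial\Omega$. Hence some realization satisfies $\sum_i\mathrm{Per}(C_i)\le p_d+2p_dM^{1/d}$. ∎

### 6.3. Proof of Lemma 3

The cells are independent, so $\log(1+\chi^2)\le\sum_i\chi_i^2$, where $\chi_i^2$ is the divergence on $C_i$. Let $\mathbb Q$ be the law of the Poisson process of intensity $\nu$ on $C_i$. The process of intensity $\nu g$ has density
$$\mathcal L_g=e^{-\nu\int(g-1)}\prod_xg(x)$$
with respect to $\mathbb Q$, the product running over the points. These densities satisfy
$$\mathbb E_{\mathbb Q}\,\mathcal L_g\mathcal L_{g'}=\exp\Big(\nu\int(g-1)(g'-1)\Big).$$
Let $\mathcal L^j$ be the average of $\mathcal L_g$ over $g=g_i^j$. Since $\nu|C_i|\le1$, the assumption on $g_i^0$ gives $\mathcal L^0\ge1/(2e)$. Expanding the exponential,
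$$\chi_i^2\le2e\,\mathbb E_{\mathbb Q}(\mathcal L^1-\mathcal L^0)^2=2e\sum_{k\ge1}\frac{\nu^k}{k!}\,\|m_k^1-m_k^0\|^2_{L^2(C_i^k)},$$
where $m_k^j(x_1,\dots,x_k)=\mathbb E\prod_{l\le k}(g_i^j(x_l)-1)$. We have $m_1^j=0$, $m_2^j=c_i^j$ and $|m_k^j|\le\mu$. The terms with $k\ge3$ thus contribute at most $C\mu^2(\nu|C_i|)^3$. The lemma follows because $\sum_i|C_i|^3\le M^{-2}$. ∎
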